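# The Cost of K-means in ASSVD: A Second Phase Transition and a Cube Law for Sparse Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ASSVD algorithm of Ding, Chen, Zou and Zhang locates the support of a sparse singular vector by splitting the entries of its empirical counterpart into two K-means clusters. Its Frobenius error is claimed to be at most $n^{-1/2+\epsilon}$ above the Baik–Ben Arous–Péché (BBP) threshold. In this paper, we determine what the clustering step permits for a rank-one sparse signal of fixed strength, with Gaussian noise and proportional dimensions. Optimal 2-means has its own explicit threshold, strictly above the BBP threshold. At every strength above the BBP threshold, some 2-sparse signals make the estimator inconsistent at every fixed point of 2-means. We then allow $K\to\infty$ optimal clusters and sparsity $w$ with $wK^3\log n=o(n)$. The worst-case squared error has order $K^{-3}\log w$ when $2\le w=o(K)$, and order $K^{-3}\log^3K$ when $w=K^{\omega+o(1)}$ with $\omega>1$. We find both leading constants, and the second changes form at $\omega=3$ and $\omega=7$. For bounded sparsity, order $n^{(1-2\epsilon)/3}$ optimal clusters are necessary and sufficient for the claimed rate. The lower bounds hold even if an oracle selects the clusters.

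**Keywords:** Matrix denoising, sparse singular vectors, K-means, phase transition, optimal quantization.

## 1. Introduction

A basic task in high dimensional statistics is to recover a structured $p\times n$ matrix $S$ from one observation

$$\tilde S=S+Z, \tag{1}$$

where $Z$ has independent entries of variance $\sigma^2/n$ and $p/n\to c$. A singular value $d$ of $S$ produces an outlier in the spectrum of $\tilde S$ when $d>\sigma c^{1/4}$. This is the BBP transition [3, 4]. Above it, the empirical singular vectors are correlated with the true ones, but they are not consistent.

Sparsity restores consistency. For a rank-one signal whose singular vectors have $w$ non-zero entries, squared error of order $\sigma^2w\log n/n$ is the benchmark. See Yang, Ma and Buja [5] for minimax bounds and Cai, Li and Ma [6] for the singular subspaces.

Ding [2] proposed to select the large entries of the empirical singular vectors and recompute the SVD on the selected block. He suggested K-means as a way of making the selection without a tuning parameter. ASSVD [1] builds this step into the algorithm, and [1, Theorem 7] claims error $n^{-1/2+\epsilon}$ for all signals of bounded sparsity above the BBP threshold. The argument takes for granted that 2-means separates the entries much larger than $p^{-1/2}$ from the others.

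The difficulty is that the small entries together carry a constant share of the energy. K-means may therefore gain more by quantizing the noise than by isolating the signal.

We know of no earlier lower bound for this step. Analyses of spectral clustering [7, 8] give sufficient conditions for K-means to succeed on singular vectors. Robust statistics shows that a sufficiently remote point captures a centre [9]. The closest work is in quantization theory, where the gain from a $K$-th centre is known to have order $K^{-3}$ for regular densities on the line [10, 11]. We study how noise and signal compete for these centres.

Our contributions, for rank-one signals and Gaussian noise, are as follows.

- We locate the threshold $d_*>\sigma c^{1/4}$ of optimal 2-means. Between the two thresholds, ASSVD is inconsistent for every signal with $w=o(n/\log n)$ (Theorem 10).
- We show that passing to a local optimum does not help. For every $d>\sigma c^{1/4}$, there are 2-sparse signals for which all fixed points of 2-means give inconsistent estimators (Theorem 11). Thus [1, Theorem 7] is false when the supports are computed by K-means. The version of [2] that thresholds the entries directly is not affected.
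- We show how far more clusters can improve the method. For optimal K-means with $K\to\infty$ and $wK^3\log n=o(n)$, we find the worst-case loss with its exact constant, both for $2\le w=o(K)$ and for $w=K^{\omega+o(1)}$ with $\omega>1$ (Theorems 12 and 13).

Section 2 gives the assumptions and the estimators. Section 3 tabulates the resulting constants. Section 4 states and proves the theorems, and Section 5 concludes. Two auxiliary lemmas are proved in the appendix.

## 2. Matrix denoising by clustering

### 2.1 Main assumptions

We set $\sigma=1$. The general case follows on replacing $d$ by $d/\sigma$ and multiplying squared errors by $\sigma^2$.

**Assumption 1.** In (1), the entries of $Z$ are i.i.d. $N(0,1/n)$, and $p/n\to c\in(0,\infty)$. The signal is $S=duv^{\mathrm T}$ with $d>c^{1/4}$ fixed. The deterministic unit vectors $u,v$ may depend on $n$. Each has at most $w$ non-zero entries, where $w\log n=o(n)$.

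We write *whp* for "with probability tending to one". Positive constants $\kappa$ and $C$ may depend on fixed parameters and may change from line to line.

Let $\tilde s,\tilde u,\tilde v$ be the leading singular value and vectors of $\tilde S$. It is known [4] that, in probability, $\|Z\|\to1+\sqrt c$ and

$$\tilde s^2\to\theta=\frac{(d^2+1)(d^2+c)}{d^2},\quad \langle\tilde u,u\rangle^2\to a_1=\frac{d^4-c}{d^2(d^2+c)},\quad \langle\tilde v,v\rangle^2\to a_2=\frac{d^4-c}{d^2(d^2+1)}. \tag{2}$$

The noise-to-signal ratios of $\tilde u$ and $\tilde v$ are

$$\eta_1=\frac{1-a_1}{a_1}=\frac{c(d^2+1)}{d^4-c},\qquad \eta_2=\frac{1-a_2}{a_2}=\frac{d^2+c}{d^4-c}.$$

### 2.2 ASSVD with K clusters

For a vector $x$, denote the $k$-means cost of its entries by

$$D_k(x)=\min_{\mu_1,\dots,\mu_k}\sum_i\min_j(x_i-\mu_j)^2 .$$

Since $\sqrt{D_k}$ is the distance to the set of vectors with at most $k$ values, it is 1-Lipschitz.

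**Definition 2.** A partition of the entries into $K$ non-empty clusters is *optimal* if it attains $D_K(x)$. It is *stable* if every entry is at least as close to the mean of its own cluster as to any other cluster mean.

Stable partitions are the fixed points of Lloyd's algorithm. Optimal partitions are stable, and on the line they are efficiently computable [12, 14].

**Algorithm 1** ASSVD with $K\ge2$ clusters, rank one

1. Cluster the numbers $|\tilde u(i)|$ into $K$ classes. Do the same for the numbers $|\tilde v(j)|$.
2. Select a union $I$ of row clusters and a union $J$ of column clusters.
3. Let $\hat u,\hat v$ be the leading singular vectors of $\tilde S[I,J]$, padded with zeros.
4. Return $\hat S=\hat d\,\hat u\hat v^{\mathrm T}$ for some scalar $\hat d$. Return $0$ if $I$ or $J$ is empty.

When it identifies the rank correctly, ASSVD is the case $K=2$ with the upper clusters selected. We cluster magnitudes because [1] describes its classes in terms of magnitudes. Signed entries are discussed after Theorem 11.

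### 2.3 Choice of clusters

The *loss* is $\|\hat S-S\|_F^2$. We consider three versions of it.

- $L_K$ is the loss of the following rule. Use optimal partitions. Keep a row cluster if all its members exceed $\sqrt{3\log p/p}$, and a column cluster if all its members exceed $\sqrt{3\log n/n}$. Take $\hat d=\|\tilde S[I,J]\|$. This rule does not use $\sigma$, $d$ or $w$.
- $L_K^*$ is the smallest loss over all optimal partitions and all $I,J,\hat d$, chosen with knowledge of $S$.
- $L_K^\circ$ is the same minimum over all stable partitions.

Clearly $L_K^\circ\le L_K^*\le L_K$.

**Definition 3.** The *worst-case loss is asymptotic to* $R_n$ if $L_K\le(1+o_P(1))R_n$ for every sequence of $w$-sparse pairs $(u,v)$, and $L_K^*\ge(1-o_P(1))R_n$ for some such sequence.

Let $\delta_k$ be the smallest mean squared error of a $k$-point quantizer of $|N(0,1)|$. For a density $f$ with a finite moment of order greater than two, $k^2$ times the optimal error tends to $\frac1{12}(\int f^{1/3})^3$ [10, Theorem 6.2]. Hence

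$$k^2\delta_k\to\sqrt3\,\pi/8. \tag{3}$$

Put $\gamma=\delta_1-\delta_2$, which is about $0.246$ by the tables in [15]. The equation $\gamma\max(\eta_1,\eta_2)=1$ has a unique solution $d_*>c^{1/4}$. With $\bar c=\max(1,c)$, it is given by

$$d_*^2=\tfrac12\Big(\gamma\bar c+\sqrt{\gamma^2\bar c^2+4c(1+\gamma)}\Big). \tag{4}$$

Finally, denote

$$b_j=\sqrt j-\sqrt{j-1},\qquad H(m)=\sum_{j\le m}b_j^2=\tfrac14\log m+O(1).$$

## 3. Numerical values

The tables below evaluate our formulas and involve no simulation. **Table 1** compares the two thresholds. For square matrices $d_*^2=1+\gamma$. The ratio $d_*/c^{1/4}$ diverges as $c\to0$ or $c\to\infty$.

**Table 1.** The BBP threshold and the 2-means threshold.

| $c$ | 0.01 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $c^{1/4}$ | 0.32 | 0.56 | 0.84 | 1.00 | 1.19 |
| $d_*$ | 0.54 | 0.70 | 0.96 | 1.12 | 1.36 |

**Table 2** summarizes Theorems 12 and 13. In its first row, $d^2(\eta_1+\eta_2)$ decreases to $1+c$ as $d$ grows, so a stronger signal does not remove the loss. In the other rows a stronger signal increases it.

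**Table 2.** Worst-case loss for $K\to\infty$ and $wK^3\log n=o(n)$. Here $\omega=\lim\log w/\log K$.

| Sparsity | $K^3\times$ worst-case loss |
|---|---|
| $2\le w=o(K)$ | $\frac{\sqrt3\pi}{4}d^2(\eta_1+\eta_2)H(w-1)$ |
| $1<\omega\le3$ | $\frac1{16}\omega(\omega-1)^2d^2\log^3K$ |
| $3\le\omega\le7$ | $\frac3{16}(\omega-1)^2d^2\log^3K$ |
| $7\le\omega<\infty$ | $\frac1{108}(\omega+2)^3d^2\log^3K$ |

## 4. Theoretical properties

Assumption 1 holds throughout this section. We state the lemmas for the left singular vector. They also hold on the right, with $(n,\eta_2)$ in place of $(p,\eta_1)$.

### 4.1 Singular vectors of $\tilde S$ and the block estimator

A coordinate $i$ is *null* if $u_i=0$. Let $p'$ be the number of null coordinates and $P$ the projection onto $u^\perp$. Choose the sign of $\tilde u$ so that $\alpha_0=\langle\tilde u,u\rangle\ge0$. The next two lemmas are proved in the appendix.

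**Lemma 4.** There are a standard Gaussian vector $g\in\mathbb R^p$, independent of $\alpha_0$, and random scalars $\alpha,\tau$ such that

$$\tilde u=\alpha(u+\tau g)=\alpha\tau(Ru+Pg),\qquad R=\alpha_0(1-\alpha_0^2)^{-1/2}\|Pg\|. \tag{5}$$

Here $\alpha\to\sqrt{a_1}$ and $\sqrt p\,\tau\to\sqrt{\eta_1}$ in probability.

Let $G_1>\dots>G_{p'}$ be the values $|g_i|$ on the null coordinates, and let $B_m$ index the largest $m$ of them. For any deterministic $m_0\to\infty$, whp

$$\sum_{i\le m}(G_i-G_{m+1})\le \frac{2m}{G_{m+1}}\qquad(m_0\le m<p'), \tag{6}$$

$$\|(Zv)_{B_m}\|^2\ge\kappa\,\frac mp\max(1,G_m^2)\qquad(m_0\le m\le p'). \tag{7}$$

Moreover, uniformly in $k\le2n^{1/3}$,

$$D_k(\tau|g|)=(1+o_P(1))\,\eta_1\delta_k, \tag{8}$$

and the same holds if only the null coordinates are retained.

**Lemma 5.** Put $e_u=\|u_{I^c}\|^2$ and $e_v=\|v_{J^c}\|^2$. Whp, for all $I,J,\hat d$ and all sets $B\subset I$ of null coordinates,

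$$\|\hat S-S\|_F^2\ge d^2\big(1-(1-e_u)(1-e_v)\big), \tag{9}$$

$$\|\hat S-S\|_F^2\ge\kappa\|(Zv)_B\|^2. \tag{10}$$

If $I\subset\operatorname{supp}u$, $J\subset\operatorname{supp}v$ and $\hat d=\|\tilde S[I,J]\|$, then, uniformly in $I$ and $J$,

$$\|\hat S-S\|_F\le d\sqrt{e_u+e_v}+O_P(\sqrt{w/n}). \tag{11}$$

### 4.2 The price of a centre

Clustering is invariant under scaling, so we work with

$$x=|u+\tau g|,\qquad M=\alpha^{-1}\sqrt{3\log p/p}.$$

Whp $\tau\|g\|_\infty\le M$ and $M^2\asymp\log n/n$. In particular $|x_i-|u_i||\le M$ for all $i$. From now on we work on this event and on the events of Lemmas 4 and 5.

The vector $\tilde u$ has a density on the sphere. Almost surely, therefore, the clusters of any stable partition have distinct means and are intervals in the sorted order.

Call a cluster *low* if it has a member with $x_i\le M$, and *high* otherwise. High clusters lie in $\operatorname{supp}u$, and they are exactly the clusters kept by the rule defining $L_K$. The highest low cluster is the *edge cluster* $E$. It is the only low cluster that can contain points above $M$. Its null coordinates form a set $B_m$.

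In a stable partition, the smallest mean is at most $M$. Otherwise the lowest cluster would contain all null coordinates, and its mean would be at most $\|x\|/\sqrt{p'}<M$. Comparing each point with the smallest mean gives

$$\text{the mean of the cluster of } i\ \le\ 2\max(x_i,M). \tag{12}$$

In particular, low clusters have means at most $2M$.

Now consider an optimal partition. Write $D_k=D_k(x)$ and define the *prices*

$$\lambda^+=D_K-D_{K+1},\qquad\lambda^-=D_{K-1}-D_K .$$

Let $A$ be a subset of a cluster with mean $\mu$, and let $\bar x_A$ be its average. Giving $A$ its own centre shows that

$$|A|(\bar x_A-\mu)^2\le\lambda^+. \tag{13}$$

Merging two clusters with sizes $m_1,m_2$ and means $\mu_1,\mu_2$ shows that

$$\lambda^-\le\frac{m_1m_2}{m_1+m_2}(\mu_1-\mu_2)^2\le\min(m_1,m_2)(\mu_1-\mu_2)^2. \tag{14}$$

We also use the known fact that $k\mapsto D_k$ is convex for any finite collection of points on the line [12, 13]; see also [14]. Thus, for $j\ge1$ and $1\le l<K$,

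$$\frac{D_K-D_{K+j}}j\le\lambda^+\le\lambda^-\le\frac{D_{K-l}-D_K}l. \tag{15}$$

The following three lemmas concern optimal partitions. The first bounds the signal energy in the low clusters. Its extremal profile $b_j\asymp j^{-1/2}$ is familiar from comparisons of discrepancy with singular values [19].

**Lemma 6.** Let $\Lambda=(\sqrt{\lambda^+}+3M\sqrt w)^2$, and let $t_1\ge\dots\ge t_k$ be the non-zero values $|u_i|$ in low clusters. Then $\sum t_j^2\le\Lambda H(k)$. If $t_1^2\le\Lambda/j_0$ for an integer $j_0\ge1$, then also

$$\sum t_j^2\le\Lambda\Big(\tfrac54+\tfrac14\log_+(w/j_0)\Big).$$

*Proof.* Take any $j$ of these coordinates. Those with $x_i>M$ lie in $E$, so by (12) and (13) the $j$ values $x_i$ sum to at most $2Mj+\sqrt{\lambda^+j}$. Therefore

$$t_1+\dots+t_j\le\sqrt{\Lambda j}=\sqrt\Lambda\,(b_1+\dots+b_j).$$

Both sequences are decreasing and non-negative. Summation by parts, applied twice, gives $\sum t_j^2\le\sqrt\Lambda\sum t_jb_j\le\Lambda\sum b_j^2$.

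For the second claim, replace $b_1,\dots,b_{j_0}$ by $j_0^{-1/2}$. The partial sum bounds and monotonicity are preserved, and $b_j^2\le1/(4(j-1))$ for $j\ge2$. ∎

An oracle could recover this energy by keeping $E$. The next lemma shows that doing so admits too much noise.

**Lemma 7.** Let $\lambda\in(0,1]$ be deterministic, either constant or tending to zero, with $w\log n=o(n\lambda)$. Suppose that whp $\lambda^-\ge\lambda/2$ and $\lambda^+\le C\lambda$. Then whp every estimator with $I\supset E$ has loss at least $\kappa\lambda\log^2(e/\lambda)$.

*Proof.* Let $B_m$ be the null part of $E$. If $E$ is the only low cluster, then $m=p'$. Otherwise (12) and (14) give $|E|\ge\lambda/(8M^2)$. In both cases $m/w$ exceeds a deterministic sequence tending to infinity, so (6) and (7) apply.

If $m\ge p/4$, the loss is at least $\kappa$ by (7) and (10), which suffices. Assume $m<p/4$. Then $T=G_{m+1}\ge1$ whp.

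Let $\mu$ be the mean of $E$, and $\mu'$ the mean of the cluster containing the point $\tau T$. Stability at that point gives $\mu-\mu'\le2(\mu-\tau T)$. By (12) and (13), the non-null members of $E$ sum to at most $2Mw+\sqrt{\lambda^+w}=O(\sqrt{\lambda w})$. Hence (14) and (6) yield

$$\sqrt{\lambda/2}\le\frac2{\sqrt{|E|}}\sum_{i\in E}(x_i-\tau T)\le\frac{4\tau\sqrt m}T+O\big(\sqrt{\lambda w/m}\big).$$

The last term is $o(\sqrt\lambda)$, so $m/p\ge\kappa\lambda T^2$. By (7) and (10), the loss is at least $\kappa\lambda T^4$. This settles the case of constant $\lambda$.

If $\lambda\to0$, it remains to show that $T>T_0:=\sqrt{\log(1/\lambda)}$. Otherwise $E$ contains the two groups of null coordinates with $|g_i|\in[T_0+1,T_0+2]$ and $|g_i|\in[T_0+4,T_0+5]$. Their sizes are binomial with means $p\lambda^{1/2+o(1)}\to\infty$, so whp both exceed $p\lambda^{2/3}$. The average of $x$ over one of the groups differs from $\mu$ by at least $\tau$. Then (13) gives $\lambda^+\ge\kappa\lambda^{2/3}$, a contradiction. ∎

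The lower bounds for growing $K$ use the following signals.

**Definition 8.** Let $\lambda\to0$ and $0<\epsilon<1$. The vector $u$ is a *$(\lambda,\epsilon)$-trap* if its non-zero entries are of two kinds.

- The *faint* entries equal $\sqrt\ell\,b_j$ for distinct indices $j\le w$, where $\ell/\lambda\to1-\epsilon$.
- Each *strong* value $y$ is at least ten times every faint entry. It occurs $m_y$ times, where $\min_y m_yy^2/\lambda\to\infty$.

**Lemma 9.** Let $u$ be a $(\lambda,\epsilon)$-trap with $w\log n=o(n\lambda)$. Suppose that $\lambda^-\ge(1-o_P(1))\lambda$ and that $\lambda^+\le C\lambda$ whp. Then whp all faint coordinates lie in $E$.

*Proof.* Faint entries are at least $\sqrt{\ell/(4w)}\gg M$. So a faint coordinate $i$ outside $E$ lies in a high cluster $A$. By (12), $\bar x_A\le3u_i$.

Suppose that $A$ contains a coordinate with strong value $y$. That point is at distance at least $0.7y-M$ from its nearest centre. Hence all $m_y$ points with this strong value are at distance at least $y/2$ from every centre. Adding a centre at $y$ gains at least $m_y(y^2/4-M^2)\gg\lambda$, which is impossible.

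So $A$ contains only faint coordinates. Their entries sum to at most $\sqrt{\ell|A|}$. Merging $A$ with the lowest cluster gives

$$\sqrt{\lambda^-}\le\sqrt{|A|}\,\bar x_A\le\sqrt\ell+M\sqrt w,$$

which contradicts $\ell/\lambda\to1-\epsilon$. ∎

### 4.3 Inconsistency with a bounded number of clusters

For a unit vector $u$, denote

$$\Gamma(u)=\max_{A\ne\emptyset}\frac1{|A|}\Big(\sum_{i\in A}|u_i|\Big)^2 .$$

Then $\Gamma(u)\le1$. Equality holds when $u$ is *flat*, meaning that its non-zero entries have equal magnitude.

**Theorem 10.** Suppose that Assumption 1 holds, and use optimal partitions with $K=2$.

(i) If $\limsup\Gamma(u)<\gamma\eta_1$ or $\limsup\Gamma(v)<\gamma\eta_2$, then $L_2^*\ge\kappa$ whp.

(ii) If $\liminf\Gamma(u)>\gamma\eta_1$ and $\liminf\Gamma(v)>\gamma\eta_2$, then whp the upper clusters lie in the supports of $u$ and $v$. If $u$ and $v$ are also flat, the upper clusters equal the supports whp, and $L_2=O_P(w/n)$.

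In particular, the estimator is inconsistent for every signal when $c^{1/4}<d<d_*$, and consistent for flat signals when $d>d_*$.

*Proof.* Given a partition into two classes, let $f$ be a unit vector that is constant on each class and sums to zero. The partition reduces the cost $D_1$ by $\langle x,f\rangle^2$, and $\lambda^-$ is the largest such reduction. We have $\|x-\tau|g|\|_1\le\sqrt w$, and $\|f\|_\infty^{-2}$ is at least the smaller class size. Hence

$$\langle x,f\rangle=\langle\tau|g|,f\rangle+o(1)\quad\text{if both classes have at least }\kappa M^{-2}\text{ members.} \tag{16}$$

(i) By symmetry, assume the condition on $u$. By (8), the optimal split of $\tau|g|$ gains $\gamma\eta_1+o_P(1)$. Applying (14) to that vector shows that both its classes have at least $\kappa M^{-2}$ members. So (16) gives $\lambda^-\ge\gamma\eta_1-o_P(1)$.

If the upper cluster $A$ of $x$ were high, (14) would give $\lambda^-\le|A|\bar x_A^2\le(\sqrt{\Gamma(u)}+M\sqrt w)^2$, a contradiction. Thus $A=E$. Keeping it costs at least $\kappa$ by Lemma 7, which applies because $\lambda^+\le\|x\|^2=O(1)$. Discarding it gives $e_u\ge1-4wM^2\to1$, and (9) applies.

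(ii) Splitting off a set that attains $\Gamma(u)$ shows that $\lambda^-\ge\Gamma(u)-o_P(1)$. If both clusters were low, (12) and (14) would make both sizes at least $\kappa M^{-2}$. Then (16) and (8) would give $\lambda^-\le\gamma\eta_1+o_P(1)$, a contradiction. So the upper cluster is high.

If $u$ is flat, its non-null points all equal $(1+o(1))|\operatorname{supp}u|^{-1/2}\gg M$, while the lower mean is at most $M$. Stability puts all of them in the upper cluster. Now apply (11). ∎

The next theorem holds however large the fixed strength $d$ is.

**Theorem 11.** Fix $d>c^{1/4}$ and $K\ge2$. In each case below there is a sequence of signals satisfying Assumption 1 for which the bound holds whp.

(i) With $w=2$: $L_2^\circ\ge\kappa$.

(ii) With $w=K$: $L_K^\circ\ge\kappa\sqrt{\log n/n}$.

(iii) With $w=2$: $L_K^*\ge\kappa$.

*Proof.* We take $v=(1,0,\dots,0)$ throughout.

(i) Let $u=(\cos\vartheta,\sin\vartheta,0,\dots,0)$ with $\vartheta\in[0.1,0.2]$. The upper cluster of a stable partition is either $\{1\}$ or $\{1,2\}\cup B_m$. The case $m=0$ violates (12), since $x_1>3x_2$.

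Fix a small $\epsilon>0$. Suppose that the upper cluster is $\{1\}$, or that $m\ge\epsilon p$. Then $I$ either omits coordinate 2 or contains $B_{\lceil\epsilon p\rceil}$. The loss is at least $\kappa$ by (9), or by (7) and (10). It remains to exclude $1\le m<\epsilon p$.

Put $Y=(x_1+x_2)/\tau$, and let $\nu_m$ be the average of $G_{m+1},\dots,G_{p'}$. Whp $\nu_m\le\nu_0\le1$. Stability requires

$$2G_{m+1}\le\frac{Y+\sum_{i\le m}G_i}{m+2}+\nu_m\le2G_m. \tag{17}$$

Let $m_1=\lfloor\sqrt p\rfloor$. Whp $Y/m_1\le C_1$ for a constant $C_1$. Choose $\epsilon$ so small that whp $G_{m+1}\ge C_1+3$ for all $m<\epsilon p$. For $m_1\le m<\epsilon p$, (6) bounds the middle term of (17) by $G_{m+1}+C_1+2$. So (17) fails in this range.

For $1\le m\le m_1$, (17) confines $Y$ to an interval of length $2(m+2)(G_m-G_{m+1})$ determined by the $G_i$. By (6), these intervals have total length at most

$$6\sum_{m\le m_1}m(G_m-G_{m+1})=6\sum_{i\le m_1}(G_i-G_{m_1+1})\le\frac{12m_1}{G_{m_1+1}}=o_P(\sqrt p).$$

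Let $g_0$ be the component of $g$ along $(-\sin\vartheta,\cos\vartheta,0,\dots,0)$. By (5), whp

$$Y=R(\cos\vartheta+\sin\vartheta)+g_0(\cos\vartheta-\sin\vartheta).$$

By rotation invariance, the law of $(R,g_0,G_1,\dots,G_{p'})$ does not depend on $\vartheta$. With these variables held fixed, $\partial Y/\partial\vartheta\ge\kappa\sqrt p$ on $[0.1,0.2]$, whp. For uniformly distributed $\vartheta$, the probability that $Y$ falls in one of the intervals therefore tends to zero. The same is then true for some deterministic sequence $\vartheta_n$.

(ii) Let $u_j$ be proportional to $(4K)^{-j}$ for $j\le K$, and zero otherwise. By (12), every high cluster is a singleton. There are at most $K-1$ high clusters, so $E$ contains a non-null coordinate. Discarding $E$ therefore costs at least $\kappa$.

Since the mean of $E$ is at most $2M$, we have $|E|\ge\kappa/M$. So $E\supset B_m$ for a deterministic $m\asymp\sqrt{n/\log n}$. Whp $G_m^2\ge\frac12\log p$. By (7) and (10), keeping $E$ costs at least $\kappa\sqrt{\log n/n}$.

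(iii) Choose a constant $K'$ with $\delta_{K'-2}\le\delta_K/2$. For any 2-sparse $u$, (8) gives $D_K\ge\eta_1\delta_K-o_P(1)$ and $D_{K'}\le\eta_1\delta_K/2+o_P(1)$. By (15), whp

$$\lambda^-\ge\lambda:=\min\{1,\eta_1\delta_K/(3K')\}.$$

Take $u=(\sqrt{1-t^2},t,0,\dots,0)$ with $t=\sqrt\lambda/5$. The set $\{2\}$ is not a cluster by (14), and $\{1,2\}$ is not a cluster by (12). Hence $2\in E$. The claim follows from (9) if $E$ is discarded, and from Lemma 7 if it is kept. ∎

Clustering signed entries into two classes fails as well. For $u=(1,-1,0,\dots,0)/\sqrt2$, the first two entries of $\tilde u$ are whp the largest and the smallest, so any stable partition separates them. Then $I$ either omits one of them or contains every coordinate. The loss is at least $\kappa$ by (9), or by (7) and (10).

### 4.4 Convergence rate with a growing number of clusters

When $w=o(K)$, almost all centres go to the noise, and the noise determines their price.

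**Theorem 12.** Suppose that Assumption 1 holds, $K\to\infty$, $2\le w=o(K)$ and $wK^3\log n=o(n)$. Then the worst-case loss is asymptotic to

$$R_n=\frac{\sqrt3\,\pi}4\cdot\frac{d^2(\eta_1+\eta_2)H(w-1)}{K^3}.$$

*Proof.* Let $x^0$ be the null part of $x$. Then $D_k(x^0)\le D_k\le D_{k-w}(x^0)$ for $k>w$. By (3) and (8),

$$D_k=(1+o_P(1))\frac{\sqrt3\,\pi\eta_1}{8k^2}\qquad(K/2\le k\le2K).$$

Apply (15) with $j=l=\lceil\epsilon K\rceil$ and let $\epsilon\downarrow0$. For every signal this gives

$$\lambda^\pm=(1+o_P(1))\lambda,\qquad\lambda=\frac{\sqrt3\,\pi\eta_1}{4K^3}. \tag{18}$$

*Upper bound.* Since $wM^2=o(\lambda)$, Lemma 6 gives $e_u\le(1+o_P(1))\lambda H(w)=o_P(1)$. So whp at least one non-zero entry is kept, and Lemma 6 applies with $k\le w-1$. The same holds for $v$. The bound now follows from (11), because $w/n=o(R_n)$.

*Lower bound.* Give $u$ the faint entries $\sqrt{(1-\epsilon)\lambda}\,b_j$ for $j\le w-1$, and one strong entry that makes $\|u\|=1$. This is a $(\lambda,\epsilon)$-trap. Construct $v$ in the same way with $\eta_2$. By Lemma 9, whp all faint coordinates lie in the edge clusters.

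If either edge cluster is kept, Lemma 7 gives loss at least $\kappa K^{-3}\log^2K$. This exceeds $R_n$, which is $O(K^{-3}\log K)$. If both are discarded, (9) gives loss at least $(1-\epsilon-o(1))R_n$. Letting $\epsilon$ tend to zero slowly completes the proof. ∎

When $w$ is much larger than $K$, the signal can raise the price of a centre. Its strong entries take up the centres, and its faint entries are lost.

**Theorem 13.** Suppose that Assumption 1 holds, $K\to\infty$, $\log w/\log K\to\omega\in(1,\infty)$ and $wK^3\log n=o(n)$. Then the worst-case loss is asymptotic to

$$R_n=\frac{d^2\,\Phi(\omega)\log^3K}{16K^3},\qquad
\Phi(\omega)=\begin{cases}\omega(\omega-1)^2,&1<\omega\le3,\\ 3(\omega-1)^2,&3\le\omega\le7,\\ \frac4{27}(\omega+2)^3,&\omega\ge7.\end{cases}$$

*Proof.* Put $F(s)=s^2\big(\omega-(s-2)_+\big)$. This function increases on $[0,\frac23(\omega+2)]$ and decreases afterwards. Hence

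$$\Phi(\omega)=\max_{0\le s\le\omega-1}F(s).$$

*Upper bound.* By (11) and symmetry, it suffices to show that

$$e_u\le(\Phi(\omega)+o_P(1))\frac{\log^3K}{32K^3}. \tag{19}$$

If $\lambda^+\le K^{-3}\log K$, Lemma 6 gives $e_u=O(K^{-3}\log^2K)$, which is enough. So assume $\lambda^+>K^{-3}\log K$. We first show that three kinds of clusters number $o(K)$.

(a) *Low clusters.* Let $k=\lceil K(\log K)^{-1/4}\rceil$, and suppose that there are more than $2k$ low clusters. The lowest $2k$ contain only points in $[0,M]$. Replace them by an optimal $k$-partition of their union. By (8), the cost rises by at most

$$\big(\sqrt{D_k(\tau|g|)}+M\sqrt w\big)^2=O(k^{-2}).$$

By (15), it rises by at least $k\lambda^+$. This contradicts the lower bound on $\lambda^+$.

For the high clusters, write $\mu_i$ for the means in increasing order, $m_i$ for the sizes, and $q_i=m_i\mu_i^2$. Then $\sum m_i\le w$ and $\sum q_i\le(1+M\sqrt w)^2=1+o(1)$.

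(b) *High clusters with $\mu_i\ge\sqrt{\log K/K}$.* The bound on $\sum q_i$ shows that there are $O(K/\log K)$ of these.

(c) *High clusters with $\mu_i\le w^{-1/2}$.* Suppose that there are $k'$ of these. Apply (14) to consecutive pairs and use Hölder's inequality:

$$(k'-1)(\lambda^+)^{1/3}\le\sum m_i^{1/3}(\mu_{i+1}-\mu_i)^{2/3}\le w^{1/3}(w^{-1/2})^{2/3}=1.$$

So $k'=o(K)$.

There remain $(1-o(1))K$ consecutive high clusters. Write their smallest mean as $y=K^{-(1+s)/2}$, so that $-o(1)\le s\le\omega-1+o(1)$. Their logarithmic gaps $r_i=\log(\mu_{i+1}/\mu_i)$ sum to at most $\frac12(s+o(1))\log K$. By (14),

$$\lambda^+\le\tfrac12\sqrt{m_im_{i+1}}\,(\mu_{i+1}-\mu_i)^2=\tfrac12\sqrt{q_iq_{i+1}}\,\big(2\sinh(r_i/2)\big)^2 .$$

All but $o(K)$ gaps satisfy $r_i\le K^{-1/2}$. Take cube roots and sum over these gaps. Hölder's inequality and $\sum\sqrt{q_iq_{i+1}}\le1+o(1)$ give

$$(1-o(1))K(2\lambda^+)^{1/3}\le\Big(\sum r_i\Big)^{2/3}.$$

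That is,

$$\lambda^+\le(s^2+o(1))\frac{\log^2K}{8K^3}. \tag{20}$$

Every discarded entry has $|u_i|\le y+M\le2y$. Apply Lemma 6 with $j_0=\max\{1,\lfloor\Lambda/(4y^2)\rfloor\}$. Here $\Lambda=(1+o(1))\lambda^+$ and $j_0\ge K^{(s-2)_+-o(1)}$. We obtain

$$e_u\le(F(s)+o(1))\frac{\log^3K}{32K^3},$$

which proves (19).

*Lower bound.* Fix $s\in(0,\omega-1)$ and $\epsilon\in(0,1)$. Put

$$N=\lceil(1+\epsilon)K\rceil,\qquad\lambda=\frac{s^2\log^2K}{8N^3}.$$

The strong values $y_1<\dots<y_N$ form a geometric progression from $K^{-(1+s)/2}$ to $(K\log K)^{-1/2}$. The value $y_i$ occurs $m_i=\lfloor1/(Ny_i^2)\rfloor$ times. Thus $m_iy_i^2\sim1/N$ uniformly in $i$, and $\sum m_i\le K^{1+s}=o(w)$.

The faint entries are $\sqrt{(1-\epsilon)\lambda}\,b_j$ for $\lceil100\lambda/y_1^2\rceil\le j\le w/2$. They are at most $y_1/10$, since $b_j\le j^{-1/2}$. Their total energy is

$$\mathcal E=(1+o(1))\frac{1-\epsilon}{(1+\epsilon)^3}\cdot\frac{F(s)\log^3K}{32K^3}. \tag{21}$$

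Normalizing changes all entries by a factor $1+o(1)$ and yields a $w$-sparse $(\lambda,\epsilon)$-trap $u$.

We next check the prices. The proof of (20) shows that $\lambda^+\le C\lambda$ whp. For the lower bound on $\lambda^-$, consider first the strong entries without noise. Their $N$-means cost is zero. Their $(N-1)$-means cost is

$$\min_i\frac{m_im_{i+1}}{m_i+m_{i+1}}(y_{i+1}-y_i)^2\sim\frac1{2N}\Big(\frac{s\log K}{2N}\Big)^2=\lambda .$$

By convexity, their $K$-means cost is at least $(1-o(1))(N-K)\lambda$. The noise moves them by at most $M\sqrt w=o(\sqrt\lambda)$ in Euclidean norm. Therefore

$$D_K\ge(1-o(1))(N-K)\lambda .$$

Now let $k=\lceil K/\sqrt{\log K}\rceil$. Use $N$ centres for the strong values and $k$ centres for $\tau|g|$. By (8),

$$\sqrt{D_{N+k}}\le O(1/k)+M\sqrt w+O(\sqrt{\mathcal E})=o(\sqrt{K\lambda}).$$

Applying (15) with $j=N+k-K$ gives $\lambda^-\ge(1-o(1))\lambda$ whp.

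Construct $v$ in the same way. By Lemma 9, the faint coordinates lie in the edge clusters. Keeping either edge cluster costs at least $\kappa K^{-3}\log^4K\gg R_n$, by Lemma 7. Discarding both costs at least $(2-o(1))d^2\mathcal E$, by (9). Finally, let $\epsilon\downarrow0$ and $F(s)\to\Phi(\omega)$ slowly in (21). ∎

We can now say how many clusters the rate claimed in [1] requires.

**Corollary 14.** Suppose that Assumption 1 holds with fixed $w\ge2$. Fix $0<\epsilon<1/2$ and let $2\le K\le\min(p,n)$.

(i) If $\liminf K/n^{(1-2\epsilon)/3}>0$, then $\sqrt{L_K}=O_P(n^{-1/2+\epsilon})$ for every sequence of signals.

(ii) Otherwise, there is a sequence of signals for which even $\sqrt{L_K^*}$ is not $O_P(n^{-1/2+\epsilon})$.

*Proof.* (i) By convexity, $\lambda^+$ decreases with $K$. Apply (18) at some $K_0\le K$ with $K_0\asymp n^{(1-2\epsilon)/3}$. This gives $\lambda^+=O_P(n^{-1+2\epsilon})$, and the claim follows from Lemma 6 and (11).

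(ii) Pass to a subsequence on which $K=o(n^{(1-2\epsilon)/3})$ and $K$ is either constant or divergent. Apply Theorem 11(iii) or Theorem 12, respectively. ∎

## 5. Conclusions and discussions

In this paper, we have measured the cost of selecting supports by K-means in the rank-one Gaussian model. Two clusters create a second phase transition and give no uniform consistency at any signal strength. More optimal clusters reduce the worst-case loss according to a cube law, whose leading constants we found in the regimes of Table 2. The loss comes from the clustering step alone. Indeed, thresholding individual entries at the levels of Section 2.3 gives $e_u\le4wM^2$, and hence loss $O_P(w\log n/n)$ by (11).

The lower bounds also apply to any model class that contains our examples. In particular, the examples with bounded $w$ belong to the class considered in [1]. The matching upper bounds are proved only for rank one and Gaussian noise, and we expect the constants to depend on the noise distribution. We have not determined the constants when $w$ lies between order $K$ and $K^{1+o(1)}$, or when it grows faster than every power of $K$. The cube law concerns optimal partitions. For $K>2$, the best rate over all stable partitions remains open, apart from the lower bound in Theorem 11(ii).

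## Appendix

In this appendix, we prove Lemmas 4 and 5. The invariance argument is standard for Gaussian spiked models; see [16].

**Proof of Lemma 4.** Let $O$ be an orthogonal matrix fixing $u$. Replacing $Z$ by $OZ$ preserves its law, leaves $\alpha_0$ unchanged, and maps $(\tilde u,Zv)$ to $(O\tilde u,OZv)$. So the Gram–Schmidt frame $(f_1,f_2)$ of $(P\tilde u,PZv)$ is uniformly distributed in $u^\perp$ and independent of $\alpha_0$.

On an enlarged probability space, it is therefore the Gram–Schmidt frame of $(Pg,Pg')$. Here $g,g'$ are standard Gaussian vectors, and $g,g',\alpha_0$ are independent. Thus

$$\tilde u=\alpha_0u+\sqrt{1-\alpha_0^2}\,\frac{Pg}{\|Pg\|},\qquad Pg=g-\langle g,u\rangle u .$$

Together with (2), this gives (5) and the limits of $\alpha$ and $\tau$.

To prove (6), let $\psi(t)=-\log\mathbb P(|N(0,1)|>t)$. Mills' inequality gives $\psi'(t)\ge t$. By Rényi's representation of exponential order statistics [17], the variables $\xi_i=i\,(\psi(G_i)-\psi(G_{i+1}))$, $i<p'$, are i.i.d. standard exponential. Hence

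$$G_{m+1}\sum_{i\le m}(G_i-G_{m+1})\le\sum_{i\le m}\big(\psi(G_i)-\psi(G_{m+1})\big)=\sum_{i\le m}\xi_i .$$

The strong law of large numbers now gives (6).

To prove (7), note that $\tilde s=d\alpha_0\langle\tilde v,v\rangle+\tilde u^{\mathrm T}Z\tilde v$, and that $\tilde s>\|Z\|$ whp. So $\langle\tilde v,v\rangle>0$ whp. By (2),

$$\tilde u^{\mathrm T}Zv=\tilde s\langle\tilde v,v\rangle-d\alpha_0\to\sqrt{\theta a_2}-d\sqrt{a_1}=c\sqrt{a_1}/d>0 .$$

The corresponding limit on the right is $\sqrt{a_2}/d>0$. Since $u^{\mathrm T}Zv\to0$, the coefficient $\langle f_1,Zv\rangle$ has a positive limit. Also $|\langle f_2,Zv\rangle|\le\|Z\|$. On the null coordinates we may therefore write

$$(Zv)_i=\beta_1g_i+\beta_2g_i',$$

where $\sqrt p\,\beta_1$ has a positive limit in probability and $\sqrt p\,\beta_2=O_P(1)$.

List the variables $\operatorname{sgn}(g_i)g_i'$ in decreasing order of $|g_i|$. They are i.i.d. standard normal, so their averages over $B_m$ are $o_P(1)$ uniformly in $m\ge m_0$. The average of $|g_i|$ over $B_m$ is whp at least $\max(G_m,1/2)$. Hence whp

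$$\frac1m\sum_{i\in B_m}\operatorname{sgn}(g_i)(Zv)_i\ge\kappa p^{-1/2}\max(1,G_m),$$

and (7) follows from the Cauchy–Schwarz inequality.

Finally, the quadratic Wasserstein distance $W_2$ between the standard normal law and the empirical law of $p$ independent samples satisfies $\mathbb EW_2^2\le C\log\log p/p$ [18]. Taking absolute values does not increase $W_2$, and the square root of the $k$-point quantization error is 1-Lipschitz in $W_2$. Thus

$$\sup_k\Big|\sqrt{D_k(|g|)/p}-\sqrt{\delta_k}\Big|=o_P(n^{-1/3}).$$

Since $\delta_k\ge\kappa k^{-2}$ by (3), this proves (8). The same argument applies to the $p'\sim p$ null coordinates. ∎

**Proof of Lemma 5.** The claims are immediate if the block is empty. Otherwise, minimizing over $\hat d$ gives

$$L:=\|\hat S-S\|_F^2\ge d^2\big(1-\langle\hat u,u\rangle^2\langle\hat v,v\rangle^2\big).$$

Since $\langle\hat u,u\rangle^2\le1-e_u$ and $\langle\hat v,v\rangle^2\le1-e_v$, this proves (9).

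Choose the common sign of $(\hat u,\hat v)$ so that $\langle\hat v,v\rangle\ge0$. The same inequality gives $\|\hat u_B\|\le\sqrt L/d$ and $\|\hat v-v\|\le\sqrt{2L}/d$. On null coordinates in $I$, the singular vector equation reads $(Z\hat v)_B=\|\tilde S[I,J]\|\,\hat u_B$. Therefore, whp,

$$\|(Zv)_B\|\le(d+\|Z\|)\|\hat u_B\|+\|Z\|\,\|\hat v-v\|\le C\sqrt L .$$

This proves (10).

For (11), regard blocks as padded with zeros. The matrix $\hat S$ is a best rank-one approximation of $\tilde S[I,J]$ in operator norm, and $S[I,J]$ has rank at most one. Hence

$$\|\hat S-S[I,J]\|_F\le2\sqrt2\,\|Z[I,J]\|\le2\sqrt2\,\|Z[\operatorname{supp}u,\operatorname{supp}v]\|=O_P(\sqrt{w/n}).$$

Since $\|S-S[I,J]\|_F^2\le d^2(e_u+e_v)$, the triangle inequality gives (11). ∎
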